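# An Approximation Scheme for Lot-sizing under a Joint Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A production plan must be fixed before demands are seen, and it must avoid all stockouts over the horizon with probability at least $1-\varepsilon$. We consider independent demands with arbitrary finite distributions. For every fixed $\delta>0$, we give a deterministic polynomial-time algorithm whose plan costs at most $1+\delta$ times the optimum and has stockout probability at most $(1+\delta)\varepsilon$. No Wagner–Whitin condition is needed. If $1/\varepsilon$ is polynomially bounded, the degree of the polynomial does not depend on $\delta$. Unless P = NP, the running time cannot be made polynomial in $1/\delta$, and no constant cost ratio is possible without the slack in the risk. The algorithm rests on a network formulation of the joint chance constraint. For hard capacities and Markov-modulated demands of polynomial magnitude, we obtain the same guarantee in quasi-polynomial expected time.

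## 1. Introduction

The deterministic uncapacitated lot-sizing problem was solved in polynomial time by Wagner and Whitin (1958). With capacities it is NP-hard, but van Hoesel and Wagelmans (2001) give a fully polynomial approximation scheme.

Two stochastic versions are also well understood. If each period has its own service constraint, a static plan is found by replacing cumulative demands with their quantiles (Bitran and Yanasse 1984, Bookbinder and Tan 1988). If shortages are priced and orders can react to demand, there are constant-factor policies (Levi et al. 2007) and, for independent demands, approximation schemes (Halman et al. 2009).

The static probabilistic lot-sizing problem (SPLS) imposes one joint service constraint on the whole horizon. Beraldi and Ruszczyński (2002) treat it by partial enumeration of efficient points of the demand distribution. Küçükyavuz (2012) and Liu and Küçükyavuz (2018) develop valid inequalities for its scenario formulation. Gicquel and Cheng (2018) give a sampling method for the capacitated case. These methods have no polynomial bound on their running time.

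General results on chance-constrained programming do not supply one. Sample approximation controls the risk up to a small slack (Luedtke and Ahmed 2008), but sampled programs are NP-hard in general (Luedtke et al. 2010). For continuous covering problems with listed scenarios, Xie and Ahmed (2020) obtain risk $\sigma\varepsilon$ at cost ratio $\sigma/(\sigma-1)$, so the two bounds are never both close to one. The schemes of Bhalgat et al. (2011) and Li and Yuan (2013) for stochastic knapsack concern a single random sum. SPLS involves $T$ strongly dependent partial sums.

Our starting point is Zhang, Gao and Ahmed (2019); see also Zhang, Gao and Luedtke (2023). They show that, under a modified Wagner–Whitin condition, the problem becomes a linear program once the satisfied scenarios are fixed, because production only has to cover the upper envelope of their cumulative demands. Enumerating envelopes takes polynomial time for a fixed number of scenarios. They leave open how to proceed when that number grows.

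We answer this question, up to approximation, for independent demands, where the number of scenarios is typically exponential in $T$. We construct a small network whose paths can replace all the envelopes (Theorem 1). A dynamic program on this network gives cost and risk within a factor $1+\delta$ (Theorem 2). To our knowledge, this is the first polynomial-time approximation scheme for SPLS with general independent demands. The slack in the risk can be removed for finely discretized log-concave demands (Corollary 1). In general it cannot, and there is no fully polynomial scheme, unless P = NP (Theorem 3). These are complexity results, and the dependence on $\delta$ is too large for direct use.

The obstacle to dynamic programming is that the remaining risk depends on the whole distribution of demand along the paths that have not yet stocked out. We show that every plan can cheaply be raised by a nondecreasing margin. While the margin keeps one order of magnitude, a constant number of periods detect almost all stockouts. Once it has grown enough, the earlier distribution can be forgotten.

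Sect. 2 gives the model. Sect. 3 constructs the network, and Sect. 4 gives the algorithm and the lower bounds. Sect. 5 treats capacities and dependent demands by a different method. The longer proofs are in the Appendix.

## 2. Mathematical Formulation

Intervals of periods contain only integers, and $[y]^+=\max\{0,y\}$. The demands $d_1,\dots,d_T$ are independent nonnegative integer random variables. Each is given by a list of values and rational probabilities. Numbers are written in binary, and $L$ is the input length. Let $D_t=d_1+\dots+d_t$ and $D_{s,t}=D_t-D_s$, and let $N$ be the largest possible value of $D_T$.

A *plan* is a vector of cumulative production levels $0=X_0\le X_1\le\dots\le X_T$. The unit production, setup and holding costs $\alpha_t,\beta_t,h_t$ are nonnegative rationals. Define

$$c_t(x)=\alpha_tx+\beta_t\mathbf 1\{x>0\},\qquad I_t(y)=\mathbb E[y-D_t]^+,$$

$$C(X)=\sum_{t=1}^T\big(c_t(X_t-X_{t-1})+h_tI_t(X_t)\big),\qquad R(X)=\mathbb P(D_t>X_t\text{ for some }t).$$

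We also use the *risk* $R$ for vectors that are not monotone. For $0<\varepsilon\le 1/2$, SPLS is

$$\mathrm{opt}(\varepsilon)=\min\{C(X): X\text{ is a plan},\ R(X)\le\varepsilon\}.$$

**Remark 1.** This is the objective of Liu and Küçükyavuz (2018). Zhang, Gao and Ahmed (2019) instead charge holding cost only on the selected scenarios. Their deterministic first stage is covered here, since demands may be constant.

For every plan $X$ there is an integer plan $X'$ with

$$\min\{N,\lfloor X_t\rfloor\}\le X'_t\le N\ \text{ for all }t,\qquad C(X')\le C(X).\tag{1}$$

Indeed, for $\theta$ uniform on $[0,1)$, the plan $\lfloor X_t+\theta\rfloor$ has no new setups and has the same production and holding costs in expectation. Capping it at $N$ does not raise its cost. Thus some optimal plan is integer and bounded by $N$.

Given $\delta\in(0,1]$, we use the parameters

$$\gamma=\frac1{\lceil 20/\delta\rceil},\quad K=\Big\lceil\log_2\frac4{\gamma^2}\Big\rceil,\quad \kappa=\frac{5K}{\gamma^3},\quad \eta=\frac\gamma\kappa,\quad B=\frac{16\kappa}{\gamma^2},\quad \zeta=\frac{\gamma\varepsilon}T .$$

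Tail probabilities of sums are hard to compute exactly, so we use a standard approximation (cf. Halman et al. 2009, Li and Shi 2014). Convolve the demands one at a time. After each step, group the atoms whose upper tail probabilities lie between the same two powers of $1+\eta/(2T)$, and move each group to its largest atom. In time polynomial in $L$ and $1/\eta$, this gives variables $\tilde D_{s,t}$ with

$$\mathbb P(D_{s,t}>y)\le\mathbb P(\tilde D_{s,t}>y)\le(1+\eta)\,\mathbb P(D_{s,t}>y)\quad\text{for all }y .$$

Write $P_{s,t}\varphi(y)=\mathbb E\varphi(y+\tilde D_{s,t})$, where $\tilde D_{t,t}=0$. For nonnegative nondecreasing $\varphi$,

$$\mathbb E\varphi(y+D_{s,t})\le P_{s,t}\varphi(y)\le(1+\eta)\,\mathbb E\varphi(y+D_{s,t}).\tag{2}$$

The same procedure for lower tails gives computable nondecreasing functions $\tilde I_t$ with $I_t\le\tilde I_t\le(1+\eta)I_t$.

Finally, let $m_t$ be the least integer with $\mathbb P(\tilde D_{0,t}>m_t)\le 2/3$. Then $\mathbb P(D_t\le m_t)\ge1/3$. A feasible integer plan has $\mathbb P(\tilde D_{0,t}>X_t)\le(1+\eta)/2\le2/3$, and hence

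$$0\le X_t-m_t\le3I_t(X_t).\tag{3}$$

## 3. Structure of Feasible Plans and a Network Formulation

We first study one feasible plan. We then describe certificates of low risk, and show that a small family of them covers all feasible plans.

### 3.1. Margins and Checkpoints

Fix a feasible integer plan $X\le N$. Abbreviate $I_t=I_t(X_t)$, with $I_0=0$, and define the *margin* $J_t=\min_{r\ge t}I_r$.

**Proposition 1.** *For every $u\ge0$, the vector $X+uJ$ is a plan, and $C(X+uJ)\le(1+u)C(X)$.*

*Proof.* The sequence $J$ is nondecreasing and $J_0=0$. If $J_{t-1}<J_t$, then $J_{t-1}=I_{t-1}$. Since $d_t\ge0$, this gives
$$J_t-J_{t-1}\le I_t-I_{t-1}\le X_t-X_{t-1}.$$
So each production quantity grows by a factor of at most $1+u$, and no setup is added. Also $I_t(X_t+uJ_t)\le I_t+uJ_t\le(1+u)I_t$. ∎

For $t\ge1$, the *scale* $w_t$ is the largest power of two not exceeding $\max\{1,J_t\}$. It belongs to the set $\mathcal W$ of powers of two between $1$ and $\max\{1,N\}$. An *epoch* is a maximal interval of periods with the same scale $w$. Its last period $\tau$ satisfies

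$$I_\tau=J_\tau<2w.\tag{4}$$

Let $Z_t=D_t-X_t$. In each epoch we choose *checkpoints* backwards. The last period $\tau$ is a checkpoint. An earlier period $t$ is a checkpoint exactly when the event

$$E_t=\{Z_r<Z_t-\gamma w\text{ for all checkpoints }r\in(t,\tau]\}$$

has probability greater than $\gamma$.

**Proposition 2.** *An epoch of scale $w$ has at most $5/\gamma^2$ checkpoints, and each checkpoint $t$ in it satisfies $I_t\le2w/\gamma$.*

*Proof.* The event $E_t$ is independent of $Z_t$, and $\mathbb P(Z_t\le0)\ge1/2$. Suppose there are $k$ checkpoints. Let $n$ count the checkpoints $t<\tau$ for which both $E_t$ and $Z_t\le0$ hold. Then $\mathbb En\ge(k-1)\gamma/2$.

The process $Z$ falls by more than $\gamma w$ from each counted checkpoint to the next, and from the last one to $\tau$. Hence $[-Z_\tau]^+\ge n\gamma w$. Taking expectations and using (4) gives $k-1<4/\gamma^2$.

For a checkpoint $t<\tau$, we have $[-Z_\tau]^+\ge\mathbf 1_{E_t}[-Z_t]^+$. Thus $2w>I_\tau\ge\gamma I_t$. ∎

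### 3.2. Description of Certificates

A *certificate* is defined without reference to a plan. It partitions $[1,T]$ into *blocks* $(b_{i-1},b_i]$. Each block $(b,b']$ carries

- an *anchor* $(s,a)$ of nonnegative integers with $s\le b$;
- checkpoints $b<r_1<\dots<r_k=b'$;
- nondecreasing step functions $\varphi_1,\dots,\varphi_k:\mathbb R\to[0,1]$, each equal to $1$ for large arguments.

For a period $t$ in the block, let $r_j$ be the first checkpoint with $r_j\ge t$. The *label* $\ell_t$ is the least nonnegative integer with

$$P_{t,r_j}\varphi_j(\ell_t+1)\ge1-\gamma.\tag{5}$$

Put $\ell_0=0$. In every block we require

$$\varphi_j\ge P_{r_j,r_{j+1}}\varphi_{j+1}\quad(1\le j<k),\tag{6}$$

$$\ell_s\le a.\tag{7}$$

The weight of the block is $p=P_{s,r_1}\varphi_1(a)$. The *weight* of the certificate is $1-\prod_i(1-p_i)$, where $p_i$ is the weight of block $i$.

We need an elementary inequality. If $p_i,p_i'\in[0,1]$ and $p'_i\le cp_i+e_i$, with $c\ge1$ and $e_i\ge0$, then

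$$1-\prod_i(1-p_i')\le c\Big(1-\prod_i(1-p_i)\Big)+\sum_ie_i.\tag{8}$$

For the induction step, let $U$ be the right side for the first $i-1$ terms, so that $1-U\le\prod_{j<i}(1-p_j)$. The left side for $i$ terms is at most $U+(1-U)p_i'$, which is at most $U+cp_i\prod_{j<i}(1-p_j)+e_i$.

**Proposition 3.** *The labels of a certificate of weight $\rho$ satisfy $R(\ell)\le\rho/(1-2\gamma)$.*

*Proof.* For a block with anchor $(s,a)$, let $A$ be the event that $a+D_{s,t}\le\ell_t$ for every $t$ in the block. For $t\in[s,b']$, let $r_j$ be the first checkpoint of the block with $r_j\ge t$, and set
$$M_t=\mathbb E[\varphi_j(a+D_{s,r_j})\mid d_1,\dots,d_t].$$
By (2) and (6), this is a nonnegative supermartingale with $M_s\le p$. If $a+D_{s,t}>\ell_t$ for some $t$ in the block, then integrality, (2) and (5) give $M_t\ge(1-\gamma)/(1+\eta)\ge1-2\gamma$. The maximal inequality yields $\mathbb P(A^c)\le p/(1-2\gamma)$.

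Suppose that the events $A_i$ of all blocks occur. Induction over the blocks, using (7), gives
$$D_t=D_s+D_{s,t}\le a+D_{s,t}\le\ell_t$$
for every $t$. The $A_i$ are decreasing events in independent variables, so $\mathbb P(\bigcap_iA_i)\ge\prod_i\mathbb P(A_i)$ by the inequality of Harris (1960). Now apply (8). ∎

We next restrict the ingredients to a small catalogue. For a period $r$ and $w\in\mathcal W$, consider the grid of spacing $\eta w$ from $m_r-Bw$ to $m_r+Bw$. Let $g_{r,w}(y)$ be the least grid point that is at least $y$, and let $g_{r,w}(y)=y$ above the grid. Let $\mathcal V$ be the set of integer powers of $1+\eta$ in $[\zeta/2,1]$.

A certificate is *standard* if the following hold.

- Each $\varphi_j$ takes values in $\mathcal V$. For some $w\in\mathcal W$, it satisfies $\varphi_j=\varphi_j\circ g_{r_j,w}$ and equals $1$ above that grid.
- Each anchor is $(0,0)$ or $(s,m_s+7w)$ with $w\in\mathcal W$.
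- For $i\ge2$, the anchor of block $i$ has $s\ge b_{i-2}$.

**Proposition 4.** *For every feasible integer plan $X\le N$, there is a standard certificate of weight at most $(1+10\gamma)\varepsilon$ whose labels satisfy $\ell_t\le X_t+\delta J_t$ for all $t$.*

The proof is in the Appendix. Define

$$\mathcal T=L^{O(1)}\big(\delta^{-1}\log_2(2T/\varepsilon)\big)^{\mathrm{poly}(1/\delta)}.$$

For fixed $\delta$ this is polynomial in $L$. Since $(\ln z)^c\le c^cz$ for $z,c\ge1$, it is also at most $2^{\mathrm{poly}(1/\delta)}L^{O(1)}/\varepsilon$.

**Theorem 1.** *In time $\mathcal T$, and without using the costs, one can construct a network with layers $1,\dots,T$ and integer node labels such that:*

*(a) the label vector $\ell$ of every path through all layers has $R(\ell)\le(1+\delta)\varepsilon$;*

*(b) for every feasible integer plan $X\le N$, some such path has $\ell\le X+\delta J$.*

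*Proof.* A path will spell out a standard certificate. A node in layer $t$ records

- the last period of the current block;
- the next checkpoint $r\ge t$, with its scale and function;
- the anchors of the current block and the next two blocks, with a dummy entry for a block that does not exist;
- a counter $\rho\le(1+11\gamma)\varepsilon$, which is a multiple of $\zeta$.

Its label is computed from (5) by binary search. We delete the node if it records an anchor $(t,a)$ with $\ell_t>a$.

If $t<r$, the outgoing arc copies the record. If $t=r$ and the block continues, an arc chooses the next checkpoint and function subject to (6). By monotonicity, it suffices to test (6) at the grid points of $\varphi_j$.

If the block ends at $t$, an arc opens a new block. It drops the oldest anchor, requires the next anchor to be a real one with $s\le t$, and appends a dummy or an anchor with $s>t$. It chooses the end, first checkpoint and first function of the new block, which determine its weight $p$. It then replaces $\rho$ by $\rho+(1-\rho)p$, rounded up to a multiple of $\zeta$. The nodes of layer 1 open the first block in the same way from $t=0$ and $\rho=0$, choosing all three anchors.

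Every anchor with $s\ge1$ is on record in layer $s$, so (7) is enforced. Each full path therefore gives a certificate. Its final counter is at least its weight and exceeds it by at most $T\zeta=\gamma\varepsilon$. Proposition 3 proves (a), since $(1+11\gamma)/(1-2\gamma)\le1+20\gamma\le1+\delta$. The certificate of Proposition 4 is spelled by a path, which proves (b).

Each grid supports at most $|\mathcal V|^{2B/\eta+1}$ functions, where $|\mathcal V|=O(\eta^{-1}\log(1/\zeta))$. The other entries have $L^{O(1)}/\gamma$ combinations. This gives the time bound. ∎

## 4. A Dynamic Programming Algorithm and Its Limits

### 4.1. The Approximation Scheme

It remains to choose a path and a cheap plan above its labels. Following van Hoesel and Wagelmans (2001), we compute the highest production level attainable with a given budget. We temporarily allow free disposal, so that a higher level is never a disadvantage.

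Let $\tilde C$ denote $C$ with $\tilde I_t$ in place of $I_t$. The positive values of $\tilde C$ on integer plans bounded by $N$ lie strictly between computable powers of two $Q_-$ and $Q_+$ of polynomial bit length. For a cost estimate $Q$, define

$$f_t(y',y)=\Big\lceil\frac{T}{\delta Q}\Big(c_t([y-y']^+)+h_t\tilde I_t(y)\Big)\Big\rceil .$$

For a node $v$ in layer $t$, consider all paths ending at $v$. Along such a path, consider integers $y_r\in[\ell_r,N]$ for $r\le t$, with $y_0=0$ and $\sum_{r\le t}f_r(y_{r-1},y_r)\le n$. Let $F(v,n)$ be the largest possible $y_t$, if one exists.

The function $f_t$ is nonincreasing in $y'$ and nondecreasing in $y$. Hence $F(v,n)$ is the largest $y\in[\ell_t,N]$ with

$$f_t\big(F(v',n'),y\big)\le n-n'\tag{9}$$

for some predecessor $v'$ and some $n'\le n$. In layer 1 the condition is $f_1(0,y)\le n$. Binary search finds this $y$.

> **Algorithm 1.**
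>
> *Initialization:* Build the network of Theorem 1 and cap its labels at $N$.
>
> *Main loop:* For each power of two $Q$ from $Q_-$ to $Q_+$:
> 1. Compute $F(v,n)$ by (9) for all nodes $v$ and all $0\le n\le T+\lceil T/\delta\rceil$.
> 2. Find the least $n$ for which some node of layer $T$ has a value, and trace back $y_1,\dots,y_T$. Skip $Q$ if there is none.
> 3. Record the plan $X_t=\min_{r\ge t}y_r$.
>
> Return the recorded plan with the least $\tilde C$.

**Theorem 2.** *Algorithm 1, run with $\delta/11$ in place of $\delta$, returns in time $\mathcal T$ a plan with*
$$C(X)\le(1+\delta)\,\mathrm{opt}(\varepsilon),\qquad R(X)\le(1+\delta)\varepsilon .$$

*Proof.* We analyze a run with parameter $\delta$. Capping labels at $N$ does not change their risk. For a recorded plan, $D_t>X_t$ implies $D_r>y_r\ge\ell_r$ for some $r\ge t$. So $R(X)\le(1+\delta)\varepsilon$. Moreover, $X_t\le y_t$ and $X_t-X_{t-1}\le[y_t-y_{t-1}]^+$, so $\tilde C(X)\le n\delta Q/T$.

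Apply Theorem 1(b), Proposition 1 and (1) to an optimal plan. This gives an integer plan $X^\circ\le N$ above the capped labels of some path, with $C(X^\circ)\le(1+\delta)\mathrm{opt}(\varepsilon)$.

If $\tilde C(X^\circ)=0$, the iteration $Q=Q_-$ records a plan of cost at most $Q_-$, hence zero. Otherwise, the iteration with $Q/2<\tilde C(X^\circ)\le Q$ records a plan with
$$\tilde C(X)\le\tilde C(X^\circ)+\delta Q\le(1+2\delta)(1+\eta)(1+\delta)\,\mathrm{opt}(\varepsilon)\le(1+11\delta)\,\mathrm{opt}(\varepsilon).$$
Finally $C\le\tilde C$, and the work is polynomial in $L$, $1/\delta$ and the size of the network. ∎

For smooth demands, a little extra cost removes the excess risk. The proof is in the Appendix.

**Corollary 1.** *Let $\delta\le1/16$. Suppose each $d_t$ is constant or is distributed as $\lceil\xi_t\rceil$, where $\xi_t$ has a log-concave density and standard deviation at least $T/\delta$. Then a plan with $R(X)\le\varepsilon$ and $C(X)\le(1+33\delta)\,\mathrm{opt}(\varepsilon)$ can be found in time $\mathcal T$.*

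### 4.2. Lower Bounds

**Theorem 3.** *Unless* P = NP, *the following hold for independent demands.*

*(a) No algorithm with running time polynomial in $L$ and $1/\delta$ has the guarantee of Theorem 2, even if $\beta_t=h_t=0$ and $d_t\le T+1$ for all $t$.*

*(b) For no constant $c$ does a polynomial-time algorithm always return a plan with $R(X)\le\varepsilon$ and $C(X)\le c\cdot\mathrm{opt}(\varepsilon)$.*

*Proof.* Part (a) is proved in the Appendix. For (b), let $c$ be a positive integer. Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $W\ge2$. Let $T=n+1$, $\theta=1/(4cW)$ and $b\in\{W-1,W\}$.

For $t\le n$, let $d_t=a_t$ with probability $1/(4n)$. Let $d_T=b$ with probability $1-\theta$. Otherwise the demands are zero. Put $h_T=1$ and let all other costs vanish.

The constant plan $b$ costs at most $\theta b\le1/(4c)$. Its risk is
$$R_b=\mathbb P(D_T>b)=(1-\theta)\,\mathbb P(D_n>0)+\theta\,\mathbb P(D_n>b)\le1/4 .$$
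A plan with $X_T\ge b+1$ costs at least $3/4$, and a plan with $X_T<b+1$ has risk at least $R_b$. So the supposed algorithm returns $X_T<b+1$ exactly when $R_b\le\varepsilon$.

The number $R_b$ has a known denominator of polynomial length, so binary search on $\varepsilon$ computes it exactly. The difference $R_{W-1}-R_W=\theta\,\mathbb P(D_n=W)$ then decides Subset Sum. ∎

## 5. Capacities and Dependent Demands

The margin of Proposition 1 may violate a capacity, and Proposition 2 uses independence. We now drop both restrictions, at the price of quasi-polynomial time.

Let the environment have states $\theta_t\in[1,q]$, with $\theta_0$ fixed. Given the past, the pair $(\theta_t,d_t)$ is drawn from a listed distribution that depends only on $t$ and $\theta_{t-1}$. Independent demands have $q=1$, and a list of $m$ scenarios needs $q=m$. Plans are integer and bounded by $N$. The cost of period $t$ is any tabulated function of $(X_{t-1},X_t)$ with values in $[0,\infty]$. This allows hard capacities, batches and minimum lot sizes.

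**Theorem 4.** *Suppose some plan of finite cost has risk at most $\varepsilon$. There is a randomized algorithm whose output always has the guarantee of Theorem 2, and whose expected running time is*
$$L^{O(1)}(N+2)^{O(q\delta^{-2}\log(qT(N+2)/\delta))}.$$

We replace the distribution of the tolerable cumulative demand by logarithmically many samples, in the spirit of Lipton et al. (2003). The planner is allowed to see the samples, which is an information relaxation (cf. Brown et al. 2010). The point of the proof is that no policy gains much from seeing them.

*Proof.* In this proof let $\gamma=\delta/6$ and $n=\lceil2\gamma^{-2}\ln(qT(N+1)/\gamma)\rceil$. For a budget $Q>0$, round period costs down to multiples of $\gamma Q/T$. For $Q=0$, allow only zero costs.

Consider a Markov decision process that runs from $t=T$ down to $1$. Its state contains the remaining budget, the level $X_{t+1}$, and integers $V_t^{i,k}\in[-1,N]$ for $i\le q$ and $k\le n$. Initially $V_T^{i,k}=N$. The action is $X_t$, and it incurs the *charge*
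$$\frac1n\sum_{k=1}^n\mathbb P\big(X_t<D_t\le V_t^{\theta_t,k}\big).$$
This probability refers to an independent copy of the demand process. Next, independently for each $(i,k)$, draw $(j,d)$ from the period-$t$ distribution for state $i$, and set
$$V_{t-1}^{i,k}=\max\{-1,\ \min\{V_t^{j,k},X_t\}-d\}.$$
Dynamic programming finds a policy of least expected total charge among those whose rounded cost never exceeds $Q$. This takes the stated time.

Fix a triple $\omega=(s,i,y)$ with $\mathbb P(\theta_s=i,D_s=y)>0$. Let $\mathbb P_\omega$ be the law of the independent copy given this event. For $t\ge s$, put
$$Y_t^k=\mathbb P_\omega\big(D_t>V_t^{\theta_t,k}\big),\qquad a_t^k=\mathbb P_\omega\big(X_t<D_t\le V_t^{\theta_t,k}\big).$$
Then $Y_T^k=0$. For $t>s$, given the run up to the choice of $X_t$, the variables $Y_{t-1}^k$ are independent over $k$, with means $Y_t^k+a_t^k$.

First take $\omega=(0,\theta_0,0)$ and a policy that follows a fixed plan $X$. Its expected total charge is $\mathbb EY_0^1=\mathbb P(V_0^{\theta_0,1}<0)$. Following the draws forward from $(\theta_0,1)$ generates a demand path with the correct law, and $V_0^{\theta_0,1}<0$ exactly when that path stocks out. So the expected charge is $R(X)$.

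Thus the optimal expected charge is at most $\varepsilon$ whenever $Q\ge\mathrm{opt}(\varepsilon)$. Choose the least $Q$ with optimal expected charge at most $\varepsilon$, among zero and the powers of $1+\gamma$ spanning the positive finite plan costs. Every run of its optimal policy gives a plan of cost at most $(1+\gamma)^2\mathrm{opt}(\varepsilon)$.

Now take $\omega$ with $s\ge1$, and define
$$\Phi_t=\prod_{k=1}^n(1+\gamma Y_t^k)\exp\Big(-\gamma\sum_{r>t}a_r^k\Big),\qquad A_\omega=\frac1n\sum_{k=1}^n\sum_{t\ge s}a_t^k .$$
Since $1+\gamma(Y+a)\le(1+\gamma Y)e^{\gamma a}$, the sequence $\Phi_T=1,\Phi_{T-1},\dots,\Phi_s$ is a supermartingale. If $y>X_s$, then $Y_s^k+a_s^k=1$ for all $k$, and so $\Phi_s\ge(1+\gamma)^ne^{-\gamma nA_\omega}$. Markov's inequality and $\ln(1+\gamma)\ge\gamma-\gamma^2/2$ give
$$\mathbb P(y>X_s\text{ and }A_\omega<1-\gamma)\le e^{-n\gamma^2/2}.$$

By a union bound, with probability at least $1-\gamma$ every $\omega$ with $y>X_s$ has $A_\omega\ge1-\gamma$. Fix such a run. Splitting demand paths at their first stockout and using the Markov property, its total charge is at least
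$$\sum_\omega\mathbb P(\text{the first stockout is at }\omega)\,A_\omega\ge(1-\gamma)R(X).$$

The total charge exceeds $(1+3\gamma)\varepsilon$ with probability at most $1/(1+3\gamma)\le1-2\gamma$. Hence, with probability at least $\gamma$, a run has $R(X)\le(1+3\gamma)\varepsilon/(1-\gamma)\le(1+\delta)\varepsilon$. The risk of a given plan can be computed exactly in time polynomial in $L$ and $N$. We repeat runs until one passes this test. ∎

We do not know whether this more general problem has a polynomial-time scheme for fixed $q$.

## Appendix

**Proof of Proposition 4.** We use the scales and checkpoints of Sect. 3.1. Let $G(t)\ge1/2$ be the probability that $X$ has no stockout in $[1,t]$, with $G(0)=1$.

*1. Blocks and anchors.* We use a shifting argument (Hochbaum and Maass 1985). For $e\in\mathbb Z$, let $\tau(e)$ be the number of periods with $w_t\le2^e$. Over all multiples $e$ of $K$, the ratios $G(\tau(e))/G(\tau(e-K))$ have product $G(T)$. These $e$ form $1/\gamma$ classes modulo $K/\gamma$. Choose a class whose ratios have product at least $G(T)^\gamma$.

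The blocks are the nonempty intervals $(\tau(e),\tau(e+K/\gamma)]$ with $e$ in this class. Each is a union of at most $K/\gamma$ epochs, so it has at most $\kappa$ checkpoints by Proposition 2. Its anchor has $s=\tau(e-K)$, with $a=m_s+7w_s$ if $s\ge1$ and $a=0$ otherwise. The anchor of block $i$ satisfies $s\ge b_{i-2}$.

If $s\ge1$, then $s$ ends an epoch. By (3) and (4),

$$I_s<2w_s,\qquad X_s+w_s\le a\le X_s+7w_s,\qquad w_t\ge2^{K+1}w_s\ \text{ throughout the block}.\tag{10}$$

For a block $(b,b']$, put $H=1-G(b')/G(s)$. The choice of the class gives $\prod_i(1-H_i)\ge G(T)^{1+\gamma}$, and so

$$1-\prod_i(1-H_i)\le(1+\gamma)\varepsilon.\tag{11}$$

*2. Functions and labels.* Fix a block with checkpoints $r_1<\dots<r_k$. Write
$$v_j=w_{r_j},\qquad g_j=g_{r_j,v_j},\qquad Y_j=X_{r_j}+2\gamma v_j,\qquad u_j=m_{r_j}-Bv_j .$$
By (3) and Proposition 2, $Y_j$ lies strictly between the lowest grid point $u_j$ and the highest one.

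Define the functions backwards. Put $\varphi_j(y)=1$ if $g_j(y)\ge Y_j$. Otherwise let $\varphi_j(y)$ be $P_{r_j,r_{j+1}}\varphi_{j+1}(g_j(y))$ rounded up into $\mathcal V$, where the unrounded value is $0$ for $j=k$. Rounding sends $z$ to at most $(1+\eta)z+\zeta$. These functions belong to the catalogue, satisfy (6), and equal $1$ on $[Y_j,\infty)$.

Let $t$ be in the block, let $r_j$ be the first checkpoint with $r_j\ge t$, and let $y\ge X_t+3\gamma w_t$. If $t=r_j$, then $\varphi_j(y)=1$. Otherwise $\mathbb P(E_t)\le\gamma$, and outside $E_t$ some later checkpoint $r_i$ of the same epoch has $y+D_{t,r_i}\ge Y_i$. The nonnegative supermartingale $(\varphi_i(y+D_{t,r_i}))_{i\ge j}$ therefore reaches $1$ with probability at least $1-\gamma$.

In both cases $P_{t,r_j}\varphi_j(y)\ge1-\gamma$. Hence
$$\ell_t\le\lfloor X_t+3\gamma w_t\rfloor\le X_t+\delta J_t .$$
For the last step, either $w_t\le J_t$, or $w_t=1$ and the floor equals $X_t$. The first bound, applied to the anchor periods, also gives (7) by (10).

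*3. Weight of a block.* Put $r_0=s$ and $u_0=a$. Define the rounded walk
$$S_0=a,\qquad S_j=g_j(S_{j-1}+D_{r_{j-1},r_j}),$$
and let $\pi=\mathbb P(S_j\ge Y_j\text{ for some }j\ge1)$. If $g_j(y)<Y_j$, then by (2),
$$\varphi_j(y)\le(1+\eta)^2\,\mathbb E\varphi_{j+1}\big(g_j(y)+D_{r_j,r_{j+1}}\big)+\zeta,$$
with the first term absent for $j=k$. Backward induction gives

$$p\le(1+\eta)^{2k}(\pi+k\zeta)\le e^{2\gamma}(\pi+k\zeta).\tag{12}$$

Say that a *lift* occurs at $i\ge1$ if $S_{i-1}+D_{r_{i-1},r_i}<u_i$. A lift sets $S_i=u_i$. Without a lift, rounding at $i$ adds at most $\eta v_i$. These small additions total at most $\gamma v_j$ up to index $j$, because the scales are nondecreasing.

Suppose $S_j\ge Y_j$. Let $i$ be the last lift up to $j$, or $0$ if there is none. Then $i<j$, and the event
$$F_i=\{u_i+D_{r_i,r_j}\ge X_{r_j}+\gamma v_j\text{ for some }j>i\}$$
occurs. It depends only on demands after $r_i$. Therefore

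$$\pi\le\mathbb P(F_0)+\sum_{i=1}^k\mathbb P(\text{lift at }i)\,\mathbb P(F_i).\tag{13}$$

If $X$ has no stockout up to $r_i$, if $D_{r_i}>u_i-\gamma v_1$, and if $F_i$ occurs, then the first stockout of $X$ lies in $(s,b']$. By independence,

$$\mathbb P(F_i)\big(G(r_i)-\mathbb P(D_{r_i}\le u_i-\gamma v_1)\big)\le G(s)H.\tag{14}$$

Take $i=0$. If $s=0$, the subtracted probability is zero. Otherwise (10) gives
$$X_s-(a-\gamma v_1)\ge(8/\gamma-7)w_s\ge4w_s/\gamma .$$
Markov's inequality then bounds the subtracted probability by $\gamma/2\le\gamma G(s)$. Thus $\mathbb P(F_0)\le H/(1-\gamma)$.

Take $i\ge1$. Proposition 2, (3) and Markov's inequality give $\mathbb P(D_{r_i}\le u_i)\le2/(\gamma B)\le1/4$. By (14), $\mathbb P(F_i)\le4H$.

Since rounding never lowers the walk, a lift at $i$ implies $a+D_{s,r_i}<u_i$. This last event is independent of $\{D_s\le a\}$, which has probability at least $1/2$. Together they imply $D_{r_i}<u_i$. Hence a lift at $i$ has probability at most $4/(\gamma B)$.

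The sum in (13) is thus at most $16\kappa H/(\gamma B)=\gamma H$. So $\pi\le(1+3\gamma)H$. As $\gamma\le1/20$, (12) gives
$$p\le(1+6\gamma)H+2k\zeta .$$

*4. Total weight.* There are at most $T$ checkpoints in all. By (8) and (11), the weight is at most
$$(1+6\gamma)(1+\gamma)\varepsilon+2\gamma\varepsilon\le(1+10\gamma)\varepsilon .\qquad∎$$

**Proof of Corollary 1.** Take the $\xi_t$ independent, with $\xi_t=d_t$ for constant demands. Let $\Xi_t=\xi_1+\dots+\xi_t$ have standard deviation $\sigma_t$. Then $\Xi_t\le D_t\le\Xi_t+\delta\sigma_t$. Let $X$ be an optimal integer plan. Periods with $\sigma_t=0$ never stock out under $X$, and we omit them below.

We use two facts about a log-concave density on the line with variance $\sigma^2$. It is bounded by $1/\sigma$ (Lovász and Vempala 2007). It also satisfies the Poincaré inequality $\operatorname{Var}f\le12\sigma^2\,\mathbb E(f')^2$ (Bobkov 1999).

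The density of $\Xi_t$ is log-concave, and $\mathbb P(\Xi_t\le X_t)\ge1/2$. The first fact gives $\mathbb E[X_t-\Xi_t]^+\ge\sigma_t/8$, so $I_t\ge\sigma_t/16$. Since $\sigma_t$ is nondecreasing, $J_t\ge\sigma_t/16$. Thus the plan $X'=X+32\delta J$ satisfies $X'_t\ge X_t+2\delta\sigma_t$.

Let
$$f=\min\Big\{1,\ \max_t\frac{[\Xi_t-X_t]^+}{\delta\sigma_t}\Big\},\qquad \rho=\mathbb P(f=1).$$
Then $R(X')\le\rho$ and $\mathbb P(f>0)\le\varepsilon$. As a function of the standardized $\xi_t$, $f$ is $(1/\delta)$-Lipschitz. Its gradient vanishes almost everywhere outside $\{0<f<1\}$. The Poincaré inequality passes to products with the same constant, so
$$\rho/2\le\mathbb P(f=0)\,\mathbb P(f=1)\le\operatorname{Var}f\le12(\varepsilon-\rho)/\delta^2 .$$
Therefore $\rho\le\varepsilon':=\varepsilon/(1+\delta^2/24)$. By Proposition 1, $\mathrm{opt}(\varepsilon')\le(1+32\delta)\,\mathrm{opt}(\varepsilon)$. Apply Theorem 2 with risk level $\varepsilon'$ and accuracy $\delta^2/24$. ∎

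**Proof of Theorem 3(a).** We reduce from Clique. Take a graph on $[1,n]$, with $n$ sufficiently large, and $k\in[1,n]$. Let $T=n$, $\alpha_t=n-t+1$ and $\beta_t=h_t=0$, so that $C(X)=\sum_tX_t$.

Put $p=n^{-8}$. Demand $d_t$ equals $v\ge1$ with probability $p\lambda_{t,v}$ and is zero otherwise. The nonzero coefficients are initially
$$\lambda_{t,t}=2n,\qquad\lambda_{t,t+1}=1,\qquad\lambda_{t,t-s}=1\ \text{ for each edge }\{s,t\}\text{ with }s<t .$$
Their total is at most $4n^2$.

For $z\in\{0,1\}^n$, consider the plan $X^z_t=t+1-z_t$. Let $e(z)$ count the edges inside the support of $z$. Expand $R(X^z)$ in powers of $p$. The coefficient of $p^j$ is a $\lambda$-weighted sum of $j$-th mixed differences of the stockout indicator, so its absolute value is at most $(8n^2)^j$.

If the only positive demand is $d_t=v$, the indicator is $z_t\mathbf 1\{v=t+1\}$. If the only positive demands are $d_s=v$ and $d_t=v'$ with $s<t$, a stockout means $v>X^z_s$ or $v+v'>X^z_t$. This indicator is affine in $z$ unless $v=s+1$ and $v'=t-s$. In that case it equals $z_s+z_t-z_sz_t$, and the case arises exactly for edges. Hence
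$$R(X^z)=p\sum_tz_t+p^2\Big(\mu_0+\sum_t\mu_tz_t-e(z)\Big)+O(n^6p^3),$$
where the integers $\mu_t=O(n^4)$ are computable in polynomial time.

Now replace $\lambda_{t,t+1}$ by $1-\mu_tp$. This cancels the terms $\mu_tz_t$ and changes the rest by $O(n^7p^3)$. For large $n$,

$$\Big|R(X^z)-p\sum_tz_t-p^2\big(\mu_0-e(z)\big)\Big|\le p^2/10.\tag{15}$$

Set
$$\varepsilon=kp+p^2\Big(\mu_0-\binom k2+\frac13\Big),\qquad\delta=\frac{p^2}{10},\qquad C^*=\sum_t(t+1)-k .$$
Run the supposed algorithm and round its plan down. The resulting integer plan $X$ has $R(X)\le\varepsilon+p^2/10$. If there is a $k$-clique, (15) gives $\mathrm{opt}(\varepsilon)\le C^*$. Since $\delta C^*<1$, it follows that $C(X)\le C^*$.

Conversely, suppose $C(X)\le C^*$. We have $X_t\ge t$ for all $t$, since otherwise $R(X)\ge2np$. By the cost bound, the set $A=\{t:X_t=t\}$ has at least $k$ elements. Also
$$(k+o(1))p\ge R(X)\ge\mathbb P(d_t=t+1\text{ for some }t\in A)\ge(|A|-o(1))p .$$
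So $|A|=k$, and the cost bound forces $X=X^z$ for the indicator $z$ of $A$. By (15), $e(z)\ge\binom k2-\frac8{15}$, so $A$ is a clique. As $1/\delta$ is polynomial in $n$, the algorithm would decide Clique in polynomial time. ∎
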